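# The Cost of Jumps in Model-Free Reinforcement Learning, with Applications to Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Li and Zhou (2024) showed that continuous-time reinforcement learning algorithms designed for diffusions remain valid for jump-diffusions. We determine how far this invariance extends to the amount of data needed. An agent allocates a fund among $n$ assets with unknown Lévy returns, observes only her wealth, and receives a known Lipschitz terminal reward. Without jumps, a number of episodes polynomial in $n$ and $1/\varepsilon$ yields an $\varepsilon$-optimal policy. With bounded jumps, the minimax number is $\binom{n+\lceil 1/\varepsilon\rceil}{n}^{\Theta(1)}$. This is $n^{\Theta(1/\varepsilon)}$ for large $n$, and exponential in $n$ when $\varepsilon=1/n$. The lower bound holds for every algorithm, exploration scheme and time step. We also identify the rewards for which jumps are harmless: a bound polynomial in $n$, $1/\varepsilon$ and the fund size holds if and only if the reward is convex or concave. Observing asset prices restores a polynomial bound for every reward. As an application, capping an option-type bonus raises the complexity from polynomial to exponential.

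## 1 Introduction

Continuous-time reinforcement learning (RL) aims to solve stochastic control problems from observed trajectories when the coefficients are unknown. Wang et al. (2020) modelled exploration by entropy-regularized randomized controls. Jia and Zhou (2022a, 2022b, 2023) then derived policy evaluation, policy gradient and q-learning from martingale conditions. The resulting algorithms are model-free, in that they are fed only states, actions and rewards. In portfolio selection the state is the agent's wealth, which is a scalar however many assets there are.

Asset prices jump (Merton 1976), and they often jump together (Das and Uppal 2004). Gao, Li and Zhou (2024), henceforth GLZ, extended the theory to jump-diffusions and found that the algorithms need no change. For mean–variance portfolio selection even the parameterizations are unchanged, although an example of theirs shows that this can fail elsewhere. They leave convergence and regret open. One may hope that the invariance is also quantitative, so that a problem which can be learned efficiently without jumps can be learned efficiently with them.

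Our first result shows that this fails, and by how much. We consider a long-only fund with $n$ assets. Without jumps, the law of every portfolio is determined by $O(n^2)$ parameters, and learning takes polynomially many episodes. With jumps, the exponent of $n$ is of order $1/\varepsilon$ (Theorem 1). The reason is that the joint law of the jump sizes can favor one portfolio while leaving almost no trace on most others. The matching upper bound allows infinite jump activity, and its algorithm never separates jumps from Brownian increments.

Our second result locates the boundary of the phenomenon. Convex rewards and concave rewards can be learned with polynomially many episodes, whatever the jumps (Theorem 2). No other Lipschitz reward can (Theorem 3). Both applications in GLZ have concave objectives, whereas S-shaped preferences and capped bonuses fall on the hard side. An agent who also sees asset prices needs only polynomially many episodes for every reward. Discarding prices therefore costs at most a polynomial factor for diffusions, and can cost an exponential factor when there are jumps.

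Four lines of work are closest to ours.

(1) Bender and Thuan (2023) solve the exploratory mean–variance problem with several assets and jumps. L. Guo et al. (2026) report favorable scaling with dimension for a jump-diffusion actor–critic method on benchmarks with explicit or accurate solutions. Theorem 3 limits how far such behavior can extend.

(2) Regret bounds are known for linear–convex models with uncontrolled jumps (X. Guo et al. 2023) and for mean–variance selection under diffusions (Huang et al. 2024). K. Guo et al. (2026) prove a polynomial regret lower bound for decisions at Poisson epochs. We know of no earlier superpolynomial separation between controlled diffusions and controlled jump-diffusions.

(3) Exponential lower bounds are familiar for bandits with an unknown nonlinear reward (Kleinberg et al. 2008, Dong et al. 2021). Sun et al. (2019) separate model-based from model-free RL in exponentially large state spaces. Here the reward is known, the state is a fully observed scalar, and the dynamics are linear in the action.

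(4) Our hard instances adapt ideas from learning theory. These are the Fourier argument for parities of Blum et al. (1994) and the hidden directions of Diakonikolas et al. (2017) and Bruna et al. (2021). Steinhardt et al. (2016) treat learners who receive few bits per sample. Our learner receives a real number with infinite precision at each jump, so a different estimate is needed (Lemma 1).

Section 2 sets up the problem. Section 3 states the main theorems and builds the hard markets, and Section 4 gives the algorithms. Section 5 treats capped bonuses and S-shaped preferences, and Section 6 concludes. Proofs are in the appendix.

## 2 Problem Formulation and Preliminaries

We write $\mathbf 1$ for the vector of ones, $\operatorname{sinc}x=(\sin x)/x$, and $\mathrm{TV}$ for total variation distance. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

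Let $B(n,k)=\binom{n+k}{k}$. This function is symmetric and satisfies $B(n,k+l)\le B(n,k)B(n,l)$. Hence changing either argument by a constant factor changes $\log B$ by at most a constant factor.

### 2.1 The classical control problem

A *market* $M$ is the law of an $n$-dimensional Lévy process of excess returns,
$$dR_t=\mu\,dt+\Sigma^{1/2}dW_t+\int z\,\widetilde\Pi(dt,dz),\qquad t\in[0,1],$$
where $n\ge2$ and $\widetilde\Pi$ is a compensated Poisson random measure with Lévy measure $\nu$.

**Assumption 1.** For each $i$, $|\mu_i|\le1$ and $\operatorname{Var}R^i_1\le1$. The measure $\nu$ is supported in $[-\frac12,\frac12]^n$.

Let $\mathcal M_n$ be the class of such markets. Their discounted prices, given by $dS^i_t=S^i_{t-}dR^i_t$, are positive. The agent keeps an amount $L\ge1$ invested, with weights in the simplex $\mathcal A=\{a\ge0:\mathbf 1^\top a=1\}$. Her wealth, measured from its initial level, is
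$$X_t=L\int_0^ta_s^\top dR_s .$$
This is the $n$-asset form of the wealth equation in GLZ, Section 5. For every predictable $\mathcal A$-valued strategy,
$$\mathbb E(X_{t+s}-X_t)^2\le4L^2s.\tag{1}$$

A *reward* is a 1-Lipschitz function $h:\mathbb R\to\mathbb R$. For compact $\mathcal B\subseteq\mathcal A$, let $V(M,\mathcal B)$ be the supremum of $\mathbb Eh(X_1)$ over predictable $\mathcal B$-valued strategies, with independent randomization allowed. We write $V(M)=V(M,\mathcal A)$.

For $L=1$, the generator of $X$ under a constant action $a$ is
$$\mathcal L^af(x)=a^\top\mu\,f'(x)+\int\frac{f(x+y)-f(x)-yf'(x)}{y^2}\,\Gamma_a(dy).\tag{2}$$
Here $\Gamma_a(dy)=a^\top\Sigma a\,\delta_0(dy)+y^2\nu_a(dy)$, where $\nu_a$ is the image of $\nu$ under $z\mapsto a^\top z$. The integrand equals $f''(x)/2$ at $y=0$. The measure $\Gamma_a$ has mass at most 1 and is supported in $[-\frac12,\frac12]$.

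### 2.2 Learners and sample complexity

A *learner* knows $h,L,n$ but not $M$. She plays $N$ training episodes and then one test episode, each driven by an independent copy of $R$. In each episode she chooses a finite time grid. At each grid point she observes $X$ and selects an action in $\mathcal A$, which is held until the next grid point. All her choices may be randomized and may depend on everything she has seen.

**Definition 1.** The sample complexity $\mathsf N(h,L,n,\varepsilon)$ is the least $N$ for which some learner achieves $\mathbb Eh(X_1)\ge V(M)-\varepsilon$ in the test episode, for every $M\in\mathcal M_n$.

Rescaling wealth gives
$$\mathsf N(h,L,n,\varepsilon)=\mathsf N\big(h(L\,\cdot)/L,\,1,\,n,\,\varepsilon/L\big).\tag{3}$$

**Remark 1.** Our lower bounds also hold if the learner sees the whole path of $X$ and may train with arbitrary actions in $\mathbb R^n$. They therefore cover Algorithms 1 and 2 of GLZ with wealth as the state, on-policy or off-policy, for any parameterization, temperature and step size.

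## 3 Sample Complexity Theory

### 3.1 Main results

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for $n\ge13$ and $\varepsilon\le\varepsilon_0$,*
$$B(n,\lceil1/\varepsilon\rceil)^{c}\;\le\;\sup_h\mathsf N(h,1,n,\varepsilon)\;\le\;B(n,\lceil1/\varepsilon\rceil)^{C}.$$
*The lower bound already holds for a smooth increasing reward and for centered compound Poisson markets of known intensity.*

In particular, for large $n$ and $n^{C}\le N\le e^{\sqrt n}$, the best worst-case error after $N$ episodes is of order $\log n/\log N$.

**Theorem 2.** *Let $\varepsilon\le\frac12$. Then $(nL/\varepsilon)^C$ training episodes suffice in each of the following cases:*

1. *the market is known to have no jumps;*
2. *$h$ is convex;*
3. *$h$ is concave;*
4. *the learner also observes $R$ at the grid points.*

Cases 2 and 3 have a converse. Call $h$ *indefinite* on an open interval $I$ if there is no even $j\ge2$ for which the distributional derivative $h^{(j)}$ is nonnegative on $I$ or nonpositive on $I$.

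**Theorem 3.** *Suppose that $h$ is neither convex nor concave. For every $\kappa>0$ there are $L\ge1$ and $\varepsilon>0$ such that*
$$\mathsf N(h,L,n,\varepsilon)\ge n^\kappa\quad\text{for all large }n.$$
*This remains true over the markets in which every $a^\top R$, $a\in\mathcal A$, has a prescribed Brownian volatility $\sigma\in[0,\frac12]$. If $h$ is indefinite on $(-L/2,L/2)$, then that value of $L$ works for every $\kappa$.*

Thus $\mathsf N(h,L,n,\varepsilon)$ is bounded by a polynomial in $(L,n,1/\varepsilon)$ if and only if $h$ is convex or concave.

### 3.2 Markets with a hidden portfolio

Fix an integer $k\ge1$ and let
$$\mathcal I=\{m\in\mathbb Z_{\ge0}^n:\mathbf 1^\top m=k\},\qquad D=|\mathcal I|=B(n-1,k).$$
Let $P_0$ be the uniform law on $[-1,1]^n$. For $m\in\mathcal I$, put
$$P_m(dy)=\big(1-\cos(\pi m^\top y)\big)P_0(dy).$$
All these probability measures are symmetric, hence centered. Let $Y$ have one of these laws, and set $\psi(y)=-\cos(\pi ky)$. Since $\operatorname{sinc}x$ is negative only when $|x|>\pi$,
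$$\mathbb E_0\psi(a^\top Y)=-\prod_i\operatorname{sinc}(\pi ka_i)\le\frac1\pi\quad\text{for all }a,\qquad \mathbb E_m\psi(m^\top Y/k)=\frac12.\tag{4}$$
So under $P_m$ the portfolio $m/k$ beats everything available under $P_0$ by more than $1/6$. Yet no single portfolio can detect many of these alternatives.

**Lemma 1.** *Let $\tau_m(a)$ be the total variation distance between the laws of $a^\top Y$ under $P_m$ and $P_0$. For every $a\in\mathbb R^n$,*
$$\sum_{m\in\mathcal I}\tau_m(a)^2\le\frac{n(k+1)}4.$$

We now turn these laws into markets. Fix $\sigma\in[0,\frac12]$, $\lambda\in(0,1]$, and the law of a random pair $(\zeta,\xi)$ with $|\zeta|+|\xi|\le L/2$. We call this pair the *type* of a jump. For $m\in\mathcal I\cup\{0\}$, define $M_m\in\mathcal M_n$ by
$$R_t=\sigma W_t\mathbf 1+\frac1L\sum_{i\le\Pi_t}(\zeta_i\mathbf 1+\xi_iY_i).\tag{5}$$
Here $W$ is a scalar Brownian motion, $\Pi$ is a Poisson process of rate $\lambda$, the $(\zeta_i,\xi_i)$ are copies of the type, and $Y_i\sim P_m$. All of these are independent.

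**Lemma 2.** *If $V(M_m)\ge V(M_0)+\Delta$ for all $m\in\mathcal I$, and $0<\varepsilon\le\Delta/2$, then*
$$\mathsf N(h,L,n,\varepsilon)+1\ge\frac{\Delta^2}{32L^2}\sqrt{\frac{D}{n(k+1)}}.$$

To produce such a gap, we reduce the control problem to a problem with one jump. Let
$$F_m(t,x)=\max_{a\in\mathcal A}\mathbb E_m\,h\big(x+\zeta+\xi a^\top Y+L\sigma W_{1-t}\big).$$

**Lemma 3.** *For $m\in\mathcal I$,*
$$V(M_m)-V(M_0)\ge\lambda e^{-\lambda}\int_0^1\mathbb E\big[(F_m-F_0)(t,L\sigma W_t)\big]dt-\lambda^2\min\{2L,\|h\|_\infty\}.$$

### 3.3 Emulating one reward by another

The gap (4) concerns the particular function $\psi$. The next lemma shows that a suitable mixture of jump types makes a general reward behave like $\psi$. It is a version with nonnegative weights of the approximation theorem of Leshno et al. (1993). We prove it by duality, in the manner of Cybenko (1989).

**Lemma 4.** *(i) Let $h$ be indefinite on $I$. Every continuous function on $[-1,1]$ is a uniform limit of finite sums*
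$$y\mapsto\alpha_0+\alpha_1y+\sum_ic_i\,h(\zeta_i+\xi_iy),\qquad c_i>0,\quad\zeta_i\pm\xi_i\in I.$$
*(ii) A reward that is neither convex nor concave is indefinite on $\mathbb R$.*

## 4 Learning Algorithms

By (3), we may take $L=1$. We aim at an error $C/\omega$, where $\omega\ge2$ is an integer, and set
$$J=\omega^6,\qquad\delta=1/J,\qquad\eta=\delta/\omega,\qquad G=\eta\mathbb Z\cap[-1/\eta,1/\eta].$$
Define $T^af(x)=\mathbb Ef(x+a^\top R_\delta)$ and $T_{\mathcal B}f=\max_{a\in\mathcal B}T^af$. These operators preserve 1-Lipschitz functions. The optimal value over strategies that act at multiples of $\delta$ is $V^\delta(M,\mathcal B)=T_{\mathcal B}^Jh(0)$.

The first step is that only $O(\omega)$ cumulants of a market matter. Let $\mathcal P$ be the set of polynomials $p(y)=p_1y+y^2r(y)$ such that $|p_1|\le1$, $\deg r\le3\omega$, and $|r|\le1$ on $[-\frac12,\frac12]$. For markets $M,\hat M$ with generators $\mathcal L^a,\hat{\mathcal L}^a$, put
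$$\operatorname{dist}(M,\hat M)=\sup_{a\in\mathcal A,\;p\in\mathcal P}\big|\mathcal L^ap(0)-\hat{\mathcal L}^ap(0)\big|.$$

**Lemma 5.** *If $M,\hat M\in\mathcal M_n$ and $\operatorname{dist}(M,\hat M)\le\omega^{-2}$, then for every compact $\mathcal B\subseteq\mathcal A$,*
$$V(M,\mathcal B)\le V^\delta(\hat M,\mathcal B)+C/\omega.$$

The proof is the mollification argument of Krylov (1999), run with a band-limited kernel. A static counterpart is the fact that $\omega$ moments determine a bounded law to Wasserstein accuracy $O(1/\omega)$; see Kong and Valiant (2017). Taking $\hat M=M$ bounds the cost of time discretization.

We also need two routine facts about approximate dynamic programming.

**Lemma 6.** *Let $u_0=h,u_1,\dots,u_J$ be 1-Lipschitz. Suppose that actions $a_{j,x}\in\mathcal B$ satisfy*
$$T_{\mathcal B}u_j(x)-8\eta\le u_{j+1}(x)\le T^{a_{j,x}}u_j(x)+8\eta,\qquad j<J,\ x\in G.\tag{6}$$
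*Consider the policy that plays $a_{j,x}$ when $j+1$ steps remain and $x$ is the point of $G$ nearest to the current wealth. It earns at least $V^\delta(M,\mathcal B)-C/\omega$.*

**Lemma 7.** *Let $\mathcal B$ be finite. Suppose that for each $a\in\mathcal B$ we have $\lceil\eta^{-4}\log(2\omega|\mathcal B|)\rceil$ independent samples of $a^\top R_\delta$. Samples for different actions may be dependent. Then one can construct a policy with expected reward at least $V^\delta(M,\mathcal B)-C/\omega$.*

Lemma 5 compares optimal values. It does not say that a good policy for $\hat M$ is good for $M$. We therefore use the estimated market only to draw up a short list of portfolios.

**Algorithm 1.**

1. The polynomials $z\mapsto p(a^\top z)$, with $a\in\mathcal A$ and $p\in\mathcal P$, form a compact set whose span has dimension at most $d=B(n,3\omega+2)$. Among them choose a basis $p_i(a_i^\top z)$ of the span with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg 2008).
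2. For each $i$, hold $a_i$ for $48d^3\omega^5$ episodes on a sufficiently fine uniform grid. In each episode, sum $p_i$ over the wealth increments. Let $S_i$ be the average of these sums.
3. Choose $\hat M\in\mathcal M_n$ with $|\hat{\mathcal L}^{a_i}p_i(0)-S_i|\le\omega^{-2}/(2d)$ for all $i$. If there is none, choose any market.
4. Solve the $J$-step problem in $\hat M$. Let $\mathcal B$ consist of one maximizing action for each step and each $x\in G$.
5. Sample the actions in $\mathcal B$ and return the policy of Lemma 7.

This algorithm gives the upper bound in Theorem 1. Only episodes are counted, and we make no claim about running time.

## 5 Application: Capped Bonuses and S-Shaped Preferences

A manager who is paid $(X_1-b_1)^+$, as in the option contracts studied by Carpenter (2000), has a convex reward if she is risk neutral. By Theorem 2 she can learn from polynomially many episodes. Capping the bonus changes this.

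**Proposition 1.** *Let $h(x)=(x-b_1)^+-(x-b_2)^+$ with $-\frac12<b_1<b_2<\frac12$. There is $c>0$, depending only on $b_1$ and $b_2$, such that for all $k\ge1$ and $\varepsilon\le ck^{-4}$,*
$$\mathsf N(h,1,n,\varepsilon)+1\ge c\,k^{-8}\sqrt{\frac{B(n-1,k)}{n(k+1)}}.$$
*In particular, accuracy $cn^{-4}$ requires $\Omega(2^nn^{-10})$ episodes.*

S-shaped rewards arise in behavioral portfolio selection (Jin and Zhou 2008). For two broad classes of rewards, Theorem 3 applies with the fund size fixed. Let $I=(-L/2,L/2)$.

- Suppose that $h$ is odd and is not a polynomial on $I$, as for $h=\tanh$. Its even derivatives are odd and nonzero on $I$, so $h$ is indefinite there.
- Suppose that $h$ is neither convex nor concave on $I$ and has a kink there, as under loss aversion. A one-signed derivative of order at least four would make $h$ continuously differentiable, so $h$ is again indefinite.

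**Remark 2.** Removing the portfolio constraint does not remove the difficulty. Allow all positions in $\mathbb R^n$, take $h(x)=-\cos(2\pi x)/(2\pi)$, and use the markets in the proof of Theorem 1. The first bound in (4) holds for all $a\in\mathbb R^n$, and the position $a=m$ attains the second. The proofs of Lemmas 2 and 3 still apply because $h$ is bounded. The gap is now independent of $k$. Letting $k\to\infty$ shows that, for $n\ge3$, no finite number of episodes guarantees a certain fixed accuracy.

## 6 Conclusions

The invariance found by GLZ concerns the form of RL algorithms, and our results are consistent with it. In the portfolio problem studied here, it extends to polynomial sample complexity exactly when the reward is convex or concave. For other rewards, simultaneous jumps can hide a good portfolio from every learner who sees only her wealth.

Some questions remain open. The constants in the two exponents of Theorem 1 do not match. Its sharp order $1/\varepsilon$ comes from an oscillating reward and markets without a Brownian part, and we do not know the sharp order for the capped bonus or for a fixed positive volatility. We also do not know what running time is needed when prices are observed.

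## Appendix A: Proofs

**Proof of Lemma 1.** The case $a=0$ is trivial. By scaling and relabelling, assume that $a_1=1=\max_i|a_i|$. Let $f_m$ be the density of the image of the complex measure $e^{\mathrm i\pi m^\top y}P_0(dy)$ under $y\mapsto a^\top y$. It is bounded and supported in $[-n,n]$. The two densities of $a^\top Y$ differ by $\operatorname{Re}f_m$, so
$$\tau_m(a)^2\le\tfrac14\|f_m\|_1^2\le\tfrac n2\|f_m\|_2^2.$$

The Fourier transform of $f_m$ is $\prod_i\operatorname{sinc}(ta_i+\pi m_i)$. Parseval's identity on $[-1,1]$ gives $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(s+\pi j)=1$ for every $s$. Enlarge the sum over $\mathcal I$ to all $m$ with $0\le m_1\le k$ and $m_2,\dots,m_n\in\mathbb Z$. Plancherel's theorem then yields
$$\sum_{m\in\mathcal I}\|f_m\|_2^2\le\frac1{2\pi}\sum_{j=0}^k\int_{\mathbb R}\operatorname{sinc}^2(t+\pi j)\,dt=\frac{k+1}2.\qquad\square$$

**Proof of Lemma 2.** Fix a learner, with the extra powers of Remark 1, who achieves accuracy $\varepsilon$ after $N$ episodes. Let $\Xi$ collect her random seed together with the Brownian motions, jump times and jump types of all $N+1$ episodes. Its law is the same in all the markets (5), and it is independent of the $Y_i$.

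Number the jumps consecutively across episodes. Let $a^{(i)}$ be the action in force at the $i$th jump, and put $O_i=(a^{(i)})^\top Y_i$. By (5) and induction, $a^{(i)}$ is a function of $(\Xi,O_1,\dots,O_{i-1})$. The final test wealth is a function of $\Xi$ and all the $O_i$. These functions do not depend on the market.

Couple the runs in $M_0$ and $M_m$ by using the same $\Xi$ and, as long as the runs agree, a maximal coupling of the next $O_i$. The probability $q_m$ that they ever disagree is at most $\mathbb E_0\sum_i\tau_m(a^{(i)})$. The expected number of jumps is $\lambda(N+1)$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\bar q:=\frac1D\sum_mq_m\le\frac{N+1}2\sqrt{\frac{n(k+1)}D}.$$

By (1) and Cauchy–Schwarz, the expected test rewards in $M_m$ and $M_0$ differ by at most $4L\sqrt{q_m}$. The first is at least $V(M_0)+\Delta/2$, and the second is at most $V(M_0)$. Hence $q_m\ge\Delta^2/(64L^2)$ for every $m$. Comparing this with the bound on $\bar q$ proves the lemma. $\square$

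**Proof of Lemma 3.** Split $\mathbb Eh(X_1)$ according to the number of jumps. The contribution of $\{\Pi_1=0\}$ depends on neither the market nor the strategy.

Let $\tau$ be the first jump time. By predictability, the size of the first jump is independent of $(\tau,W_\tau,a_\tau)$. The increments of $W$ and $\Pi$ after $\tau$ are independent of all of these. Therefore
$$\mathbb E_m[h(X_1);\Pi_1=1]\le\mathbb E\big[1_{\{\tau\le1\}}e^{-\lambda(1-\tau)}F_m(\tau,L\sigma W_\tau)\big]=\lambda e^{-\lambda}\int_0^1\mathbb EF_m(t,L\sigma W_t)\,dt.$$
Equality holds when $a_t$ is a measurable maximizer in $F_m(t,L\sigma W_t)$. Use this strategy in $M_m$ and an arbitrary strategy in $M_0$.

Finally, $\mathbb P(\Pi_1\ge2)\le\lambda^2/2$ and $\mathbb E[\Pi_1;\Pi_1\ge2]\le\lambda^2$, while $|X_1|\le L(\sigma|W_1|+\Pi_1/2)$. So the two contributions of $\{\Pi_1\ge2\}$ differ by at most $\lambda^2\min\{2L,\|h\|_\infty\}$. $\square$

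**Proof of Lemma 4.** (i) The sums form a convex cone that contains the affine functions. Suppose it is not dense in $C[-1,1]$. By the Hahn–Banach theorem, there is a nonzero signed measure $\chi$ on $[-1,1]$ that annihilates affine functions and satisfies
$$\int h(\zeta+\xi y)\,\chi(dy)\ge0\qquad\text{whenever }\zeta\pm\xi\in I.$$
Polynomials are dense, so $\chi$ has a first nonzero moment $\chi_j$, and $j\ge2$.

Take a nonnegative $\varphi\in C_c^\infty(I)$ and put $g(s)=\int h(\zeta+s)\varphi(\zeta)\,d\zeta$. This function is smooth, and $g^{(j)}(0)=\langle h^{(j)},\varphi\rangle$. For small $\xi$ of either sign,
$$0\le\int g(\xi y)\,\chi(dy)=\frac{\xi^j}{j!}\chi_j\langle h^{(j)},\varphi\rangle+o(|\xi|^j).$$
If $j$ is even, then $\chi_jh^{(j)}\ge0$ on $I$. If $j$ is odd, then $h^{(j)}=0$ on $I$, and hence $h^{(j+1)}=0$ on $I$. Both conclusions contradict indefiniteness.

(ii) The case $j=2$ is the hypothesis. Suppose that $h^{(j)}$ has one sign on $\mathbb R$ for some $j\ge4$, and let $g$ be any mollification of $h$. Then $g^{(j-2)}$ is bounded and is convex or concave, so it is constant. Thus $g$ is a Lipschitz polynomial, hence affine. It follows that $h$ is affine, a contradiction. $\square$

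**Proof of Lemma 5.** Let $\rho$ be the probability density proportional to $\operatorname{sinc}^4(\omega x/4)$. Its Fourier transform is supported in $[-\omega,\omega]$, and $\int|x|\rho(x)\,dx\le C/\omega$. Put $v_j=\hat T_{\mathcal B}^jh$, computed in $\hat M$, and $w_j=v_j*\rho$. Then
$$|w_j-v_j|\le C/\omega,\qquad w_{j+1}\ge\hat T^aw_j\quad(a\in\mathcal B).$$

Bernstein's inequality states that $\|f'\|_\infty\le\omega\|f\|_\infty$ for bounded $f$ with spectrum in $[-\omega,\omega]$. Since $|w_j'|\le1$, it gives $\|w_j^{(i)}\|_\infty\le\omega^{i-1}$ for all $i\ge1$. By (2), both $\mathcal L^aw_j$ and $\hat{\mathcal L}^aw_j$ are $2\omega^2$-Lipschitz. Dynkin's formula, (1) and $\omega^2\sqrt\delta=1/\omega$ now yield
$$\hat{\mathcal L}^aw_j\le\frac{w_{j+1}-w_j}\delta+\frac4\omega\qquad(a\in\mathcal B).\tag{7}$$

Fix $x$. The integrand in (2) for $f=w_j$ is
$$g(y)=\int_0^1(1-s)\,w_j''(x+sy)\,ds,$$
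and $|g^{(i)}|\le\omega^{i+1}/2$. Let $r$ be its Taylor polynomial of degree $K=3\omega$. On $[-\frac12,\frac12]$,
$$|g-r|\le\omega\frac{(\omega/2)^{K+1}}{(K+1)!}\le\omega\,2^{-3\omega}\le\frac1\omega,\qquad|r|\le\omega.$$
Hence $\big(w_j'(x)y+y^2r(y)\big)/\omega$ belongs to $\mathcal P$, and
$$|\mathcal L^aw_j(x)-\hat{\mathcal L}^aw_j(x)|\le\omega\operatorname{dist}(M,\hat M)+\frac2\omega\le\frac3\omega.\tag{8}$$

Take any predictable $\mathcal B$-valued strategy in $M$. Apply Itô's formula on $[t,t+\delta]$, and replace $\mathcal L^{a_s}w_j(X_s)$ by $\mathcal L^{a_s}w_j(X_t)$. By (1), this costs at most $4\delta/\omega$ in expectation. With (7) and (8) we obtain
$$\mathbb Ew_j(X_{t+\delta})\le\mathbb Ew_{j+1}(X_t)+11\delta/\omega.$$
Summing over the $J$ steps gives $\mathbb Ew_0(X_1)\le w_J(0)+11/\omega$. Replacing $w_0$ by $h$ and $w_J$ by $v_J$ finishes the proof. $\square$

**Proof of Lemma 6.** The distance from $x\in\mathbb R$ to $G$ is at most $\eta(1+x^2)$. By the Lipschitz property, (6) extends to all $x$ with error $C\eta(1+x^2)$, using the action of the nearest grid point.

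Telescope these inequalities and use $\mathbb EX_t^2\le4$. The left one shows that every $\mathcal B$-valued grid strategy earns at most $u_J(0)+CJ\eta$. The right one shows that the stated policy earns at least $u_J(0)-CJ\eta$. Finally, $J\eta=1/\omega$. $\square$

**Proof of Lemma 7.** The empirical distribution function of $\ell$ samples has uniform error above $s$ with probability at most $2e^{-2\ell s^2}$ (Massart 1990). So with probability at least $1-1/\omega$, all the errors are at most $\eta^2$.

On this event, choose for each $a$ a law with second moment at most 2 whose distribution function is within $\eta^2$ of the empirical one. The true law is one such choice. The Wasserstein distance between the chosen law and the true law is at most
$$\int_{\mathbb R}\min\{2\eta^2,2/y^2\}\,dy=8\eta.$$
Backward induction with the chosen laws therefore produces 1-Lipschitz functions and actions satisfying (6), and Lemma 6 applies.

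By (1), any policy loses at most 4. The exceptional event thus costs at most $4/\omega$. $\square$

**Proof of Theorem 1.** *Lower bound.* In (5), take $L=1$, $\sigma=0$, $\lambda=1/10$ and $(\zeta,\xi)=(0,\frac12)$. Let $h_0(x)=-\cos(2\pi kx)/(2\pi k)$. For this reward, (4) and Lemma 3 give
$$V(M_m)-V(M_0)\ge\frac1{2\pi k}\Big(\frac{e^{-1/10}}{60}-\frac1{100}\Big)\ge\frac1{1300k}.$$
Wealth is a martingale in these markets. Hence the smooth increasing reward $h(x)=(x+h_0(x))/2$ has gap at least $\Delta=1/(2600k)$.

Choose $k=\lfloor1/(5200\varepsilon)\rfloor$. Lemma 2 gives $\mathsf N+1\ge c\,(D/(nk^5))^{1/2}$. If $n\ge13$ and $k\ge12$, then $D\ge c\max(n,k)^{12}$, so $nk^5\le CD^{1/2}$. Thus $\mathsf N\ge D^{1/5}$ once $\varepsilon$ is below an absolute constant. Finally, $\log D\ge c\log B(n,\lceil1/\varepsilon\rceil)$.

*Upper bound.* Run Algorithm 1. By maximality of the determinant and Cramer's rule, each $p(a^\top z)$ is a combination of the $p_i(a_i^\top z)$ with coefficients in $[-1,1]$. Moreover, $\mathcal L^ap(0)$ is the generator of $R$ applied to $z\mapsto p(a^\top z)$ at the origin, so it is linear in that polynomial. Hence
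$$\operatorname{dist}(M,\hat M)\le d\,\max_i\big|\mathcal L^{a_i}p_i(0)-\hat{\mathcal L}^{a_i}p_i(0)\big|.\tag{9}$$

On a grid of mesh $s$, the sum in Step 2 has mean $s^{-1}\mathbb Ep(a^\top R_s)$ and variance at most $s^{-1}\mathbb Ep(a^\top R_s)^2$. As $s\to0$, these two quantities converge respectively to $\mathcal L^ap(0)$ and to
$$\int(p_1+yr(y))^2\,\Gamma_a(dy)\le9/4.$$
The convergence is uniform over $\mathcal M_n$, because moments are polynomials in cumulants and all cumulants of $a^\top R_1$ are bounded by 1.

Choose $s$ so that the bias is at most $\omega^{-2}/(4d)$ and the variance is at most 3. By Chebyshev's inequality, the true market satisfies the constraints of Step 3 with probability at least $1-1/\omega$. In that case (9) gives $\operatorname{dist}(M,\hat M)\le\omega^{-2}$.

Now apply Lemma 5, then Lemma 6 in the market $\hat M$, and then Lemma 5 with the two markets interchanged:
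$$V(M)\le V^\delta(\hat M,\mathcal A)+\frac C\omega\le V(\hat M,\mathcal B)+\frac{2C}\omega\le V^\delta(M,\mathcal B)+\frac{3C}\omega.$$
By Lemma 7, the final policy has expected loss at most $C/\omega$. The failure event adds at most $4/\omega$.

Since $|\mathcal B|\le J|G|\le3\omega^{20}$, the total number of episodes is at most $(d\omega)^C$. Take $\omega=\lceil C/\varepsilon\rceil$. Then $\omega\le d$ and $\log d\le C\log B(n,\lceil1/\varepsilon\rceil)$, which gives the claim. $\square$

**Proof of Theorem 2.** By (3), take $L=1$. By Lemma 5, it suffices to come within $C/\omega$ of $V^\delta(M,\mathcal A)$ using $(n\omega)^C$ episodes.

*Case 1.* Without jumps, $\mathcal L^ap(0)=p_1a^\top\mu+r(0)\,a^\top\Sigma a$. The distance between two such markets is therefore attained with constant $r$. Run Algorithm 1 with constant $r$ only, and with $\hat M$ restricted to markets without jumps. The preceding proof applies with $d=B(n,2)$.

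*Case 2.* If $f$ is convex, then $T^af(x)$ is convex in $a$ and in $x$. Its maximum over $\mathcal A$ is attained at a vertex and is convex in $x$. By induction, $V^\delta(M,\mathcal A)=V^\delta(M,\mathcal B)$, where $\mathcal B$ is the set of the $n$ vertices. Apply Lemma 7.

*Case 3.* We construct concave 1-Lipschitz functions $u_j$ recursively. Given $u_j$ and $x\in G$, let $Q(a)=T^au_j(x)-u_j(x)$. This function is concave and is 2-Lipschitz for the $\ell_1$ norm. One episode provides an unbiased sample $\hat Q(a)$ with second moment at most 2.

We maximize $Q$ with the gradient estimator of Flaxman et al. (2005). Let $s<1/n$, and let $U$ be uniform on the unit sphere of the hyperplane $\mathbf 1^\perp$. For $a$ in $\mathcal A_s=\{a\in\mathcal A:\min_ia_i\ge s\}$, we have $a+sU\in\mathcal A$. The vector
$$\frac{n-1}s\,\hat Q(a+sU)\,U$$
has second moment at most $2n^2/s^2$. By the divergence theorem, its mean is the gradient of the average of $Q$ over the ball of radius $s$ around $a$ in $a+\mathbf 1^\perp$.

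Averaged projected stochastic gradient ascent with $\ell$ steps has expected error at most $C\ell^{-1/2}$ times the diameter of the domain times the root mean square bound on the gradient samples (Nemirovski et al. 2009). Smoothing and restricting to $\mathcal A_s$ together cost at most $Cns$. The expected suboptimality for $Q$ is therefore at most
$$Cns+\frac{Cn}{s\sqrt\ell}.$$

By the Markov and Chebyshev inequalities, $(n\omega)^C$ episodes give an $\eta$-optimal action $a_{j,x}$ and an estimate of $T_{\mathcal A}u_j(x)$ with error at most $2\eta$. The failure probability can be made at most $1/(\omega J|G|)$.

Let $u_{j+1}$ be any concave 1-Lipschitz function within $2\eta$ of these estimates on $G$. If no failure occurs, such a function exists. Indeed, $T^au_j(x)$ is jointly concave in $(x,a)$, so $T_{\mathcal A}u_j$ qualifies. Then (6) holds, and Lemma 6 applies outside an event of probability at most $1/\omega$.

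*Case 4.* Let $\mathcal B$ be an $\eta$-net of $\mathcal A$ in the $\ell_1$ norm, with $|\mathcal B|\le(3/\eta)^n$. Restricting to $\mathcal B$ loses at most $2\eta$ per step. Each observation of $R_\delta$ provides a sample for every $a\in\mathcal B$ at once. Lemma 7 therefore needs only $Cn\eta^{-4}\log\omega$ episodes. $\square$

**Proof of Theorem 3.** Fix an integer $k>2\kappa+1$. Apply Lemma 4 to approximate $\psi$ within $1/24$. If $h$ is indefinite on a given interval $(-L/2,L/2)$, use that interval. Otherwise use $I=\mathbb R$, and then choose $L\ge1$ with $|\zeta_i|+|\xi_i|\le L/2$ for all $i$.

The total weight $s=\sum_ic_i$ is positive, because $\psi$ is not within $1/24$ of an affine function. Let the jump type equal $(\zeta_i,\xi_i)$ with probability $c_i/s$. None of these choices depends on $n$.

Since $Y$ is centered, for all $a\in\mathcal A$ and $m\in\mathcal I\cup\{0\}$,
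$$\big|s\,\mathbb E_mh(\zeta+\xi a^\top Y)+\alpha_0-\mathbb E_m\psi(a^\top Y)\big|\le1/24.$$
By (4), $F_m(1,0)-F_0(1,0)\ge\gamma:=1/(12s)$ for $m\in\mathcal I$. Because $h$ is 1-Lipschitz,
$$F_m-F_0\ge\gamma/2\quad\text{on }E=\{(t,x):|x|+L\sigma\sqrt{1-t}\le\gamma/4\}.$$
The number $\beta=\int_0^1\mathbb P\big((t,L\sigma W_t)\in E\big)\,dt$ is positive and does not depend on $n$ or $\lambda$.

Next we show that $F_m\ge F_0-L/n$ everywhere. Let $a$ be a maximizer in $F_0(t,x)$, and choose $i$ with $m_i\ne0$. As $P_0$ is invariant under permutations, we may assume that $a_i\le1/n$. Move this weight to another asset. This changes $\xi a^\top Y$ by at most $L/n$. The coordinates of $Y$ other than the $i$th have the same joint law under $P_m$ and $P_0$. So the new portfolio earns the same under both laws, which proves the claim.

Lemma 3 now gives
$$V(M_m)-V(M_0)\ge\lambda e^{-\lambda}\Big(\frac{\beta\gamma}2-\frac Ln\Big)-2L\lambda^2.$$
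For a small fixed $\lambda$ and all large $n$, this is at least some $\Delta>0$ independent of $n$. Take $\varepsilon=\Delta/2$. Since $D\ge n^k/k!$, Lemma 2 gives $\mathsf N+1\ge c'n^{(k-1)/2}$ with $c'>0$ independent of $n$. Hence $\mathsf N\ge n^\kappa$ for large $n$. In the markets (5), every $a^\top R$ with $a\in\mathcal A$ has Brownian volatility $\sigma$. $\square$

**Proof of Proposition 1.** Take $L=1$ and $\sigma=0$. Choose $\xi>0$ with
$$2\xi\le\min\{b_2-b_1,\ \tfrac12-|b_1|,\ \tfrac12-|b_2|\}.$$
For $y,s\in[-1,1]$,
$$h(b_1+\xi(y-s))=\xi(y-s)^+,$$
$$h(b_2+\xi(y-s))=b_2-b_1+\xi(y-s)-\xi(y-s)^+.$$

Draw $s$ from the probability density $|\psi''|/(4\pi k^2)$ on $[-1,1]$. Put $\zeta=b_1-\xi s$ if $\psi''(s)>0$, and $\zeta=b_2-\xi s$ otherwise. By Taylor's formula, $\psi(y)$ differs from $\int_{-1}^1\psi''(s)(y-s)^+ds$ by an affine function. Therefore
$$\mathbb Eh(\zeta+\xi y)=\frac{\xi}{4\pi k^2}\,\psi(y)+\text{an affine function of }y.$$

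By (4), $F_m(t,0)-F_0(t,0)\ge\gamma:=\xi/(24\pi k^2)$. With $\lambda=\gamma/8$, Lemma 3 gives a gap of at least $\gamma^2/16$. Lemma 2 then yields the first claim. For the second, take $k=n$ and use $B(n-1,n)=\frac12\binom{2n}n\ge c\,4^n/\sqrt n$. $\square$
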